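\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{korr}[theo]{Corollary}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remarks}[theo]{Remarks}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\oP}{\overline{\Phi}}
\newcommand{\oG}{\overline{G}}
\newcommand{\ve}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent\textsc{Proof of #1}\ }
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\bf\Large A Sharp Lower Bound for Maxima of Contracted\\[2pt] Stationary Gaussian Sequences}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}: Let $M_n$ be the maximum of $n$ terms of a standard stationary Gaussian sequence with correlation function $\rho$. Let $M_n^*$ be the maximum after contraction by an independent iid sequence of non-degenerate factors in $[0,1]$ with upper endpoint 1. We prove that, asymptotically and uniformly over all $\rho$, the loss $M_n-M_n^*$ is stochastically no larger than for independent observations. If $\rho(n)h_n\to0$, where $h_n=o(\ln n)$ is given explicitly by the law of the factors, then this bound is attained, and contraction asymptotically translates the law of the maximum by the same amount as in the independent case. For Beta factors the condition reads $\rho(n)\ln\ln n\to0$. For non-increasing $\rho$ it is necessary for the bound to be attained. If the factors have no atom at 1, both conclusions can fail when $\rho(n)h_n$ is merely bounded.

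\section{Introduction and Main Results}

Let $X_n,n\ge1$ be a standard stationary Gaussian sequence (ssGs), i.e., a centred stationary Gaussian sequence with unit variance. Write $\rho(n)=\E(X_1X_{n+1})$, $M_n=\max_{1\le i\le n}X_i$ and
\[
c_n=\Phi^{-1}(1-1/n)\sim(2\ln n)^{1/2},
\]
with $\Phi$ the $N(0,1)$ distribution function. The law of $c_n(M_n-c_n)$ tends to the Gumbel law $\Lambda(x)=\exp(-e^{-x})$ if the $X_n$ are independent, and by Berman (1964) also if
\begin{equation}\label{berman}
\lim_{n\to\infty}\rho(n)\ln n=0 .
\end{equation}
Throughout, $S,S_n,n\ge1$ are iid random variables in $[0,1]$, independent of the Gaussian sequence. We assume only that their law has upper endpoint 1 and that $p=\PP(S=1)<1$. With $G$ the distribution function of $SX_1$, put
\[
M_n^*=\max_{1\le i\le n}S_iX_i,\qquad b_n=G^{-1}(1-1/n),\qquad d_n=c_n-b_n .
\]
Hashorva and Weng (2013a) proved that $c_n(M_n^*-b_n)$ has limit law $\Lambda$ for independent $X_n$. They obtained the same limit for a ssGs under two hypotheses. The survival function of $S$ has to lie, near 1, between two regularly varying ones with indices $\tau\le\gamma$ (their Assumption A), and $\rho(n)(\ln n)^{1+\Delta}\to0$ has to hold for some $\Delta>2(\gamma-\tau)$. Hashorva, Peng and Weng (2013) extended this to point processes of exceedances, and Hashorva and Weng (2013b) gave a version of Berman's inequality for randomly scaled vectors.

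As a statement about the Gumbel law, this result leaves little room in the rate of decay of $\rho$. By conditioning on the factors one can deduce from H\"usler (1983) that \eqref{berman} is enough, while by Mittal and Ylvisaker (1975) even $M_n$ loses its Gumbel limit if $\rho(n)\ln n$ has a positive limit. But the result also describes the effect of the contraction, namely that it moves the maximum down by $d_n$. We determine how far this description extends. Define
\begin{equation}\label{Ln}
L_n(t)=\frac{1-p}{1-p+\exp(c_n(t-d_n))},\qquad t\ge0 .
\end{equation}
For $p=0$ this is the logistic survival function with centre $d_n$ and scale $1/c_n$. Our main result is a lower bound for $M_n^*$ which needs no condition on $\rho$.

\begin{theo}\label{T1}
There are constants $\delta_n\to0$, depending only on the law of $S$, such that for every ssGs
\[
\PP(M_n^*<M_n-t)\le L_n(t)+\delta_n,\qquad t\ge0,\ n\ge3 .
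\]
\end{theo}

The bound is attained by independent observations, which are therefore asymptotically the most sensitive to contraction among all ssGs. It is in fact attained by a much larger class, which we describe by means of
\begin{equation}\label{hn}
h_n=-\ln\E\bigl(n^{1-1/S^2}\bigr),\qquad n\ge2\qquad(1/0=\infty).
\end{equation}
For every $S$ we have $h_n\sim c_nd_n$ and $h_n=o(\ln n)$. For a Beta random variable $h_n$ is of order $\ln\ln n$.

\begin{theo}\label{T2}
If $X_n,n\ge1$ is a ssGs with
\begin{equation}\label{cond}
\lim_{n\to\infty}\rho(n)h_n=0,
\end{equation}
then
\begin{equation}\label{loss}
\lim_{n\to\infty}\sup_{t\ge0}\bigl|\PP(M_n^*<M_n-t)-L_n(t)\bigr|=0
\end{equation}
and
\begin{equation}\label{shift}
\lim_{n\to\infty}\sup_{u\in\R}\bigl|\PP(M_n^*-b_n\le u)-\PP(M_n-c_n\le u)\bigr|=0 .
\end{equation}
\end{theo}

Here $M_n$ is not required to have a limit law. The next theorem shows that the rate in \eqref{cond} is optimal.

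\begin{theo}\label{T3}
i) For a ssGs with non-increasing $\rho$, \eqref{loss} holds if and only if \eqref{cond} holds.\\
ii) If $p=0$, then for every $\kappa>0$ there is a ssGs with non-increasing convex $\rho$ and $\limsup_{n\to\infty}\rho(n)h_n\le\kappa$ for which both \eqref{loss} and \eqref{shift} fail.
\end{theo}

Section 2 gives examples and sharpens Theorem \ref{T1} for sequences with a small expected maximum. All proofs are in Section 3.

\section{Discussion and Extensions}

The size of $h_n$ can be read off from the inequalities
\[
n^{1-1/s^2}\,\PP(S>s)\le e^{-h_n}\le n^{1-1/s^2}+\PP(S>s),\qquad s\in(0,1).
\]
If $p>0$, then $h_n\to\ln(1/p)$ and \eqref{cond} just means $\rho(n)\to0$. If $\PP(S>1-y)=y^{\gamma+o(1)}$ as $y\downarrow0$ with $\gamma>0$, then $h_n\sim\gamma\ln\ln n$ and \eqref{cond} becomes
\begin{equation}\label{loglog}
\lim_{n\to\infty}\rho(n)\ln\ln n=0 .
\end{equation}
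Assumption A of Hashorva and Weng (2013a) implies $h_n=O(\ln\ln n)$, so \eqref{loglog} suffices for all the contractions in their main theorem. If $\ln\PP(S>1-y)\sim-y^{-a}$ with $a>0$, then $h_n$ is of order $(\ln n)^{a/(1+a)}$.

Under \eqref{cond}, relation \eqref{shift} carries any limit law of $M_n$ over to $M_n^*$. For instance, if $\rho(n)\ln n\to r\in[0,\infty)$, then for every $S$ the limit law of $c_n(M_n^*-b_n)$ is the convolution of $\Lambda$ with $N(-r,2r)$, as found for $M_n$ by Mittal and Ylvisaker (1975). The case $r=0$ contains the weak limit theorems of Hashorva and Weng (2013a). The normal limits of Mittal and Ylvisaker (1975) and Li and Muirhead (2026) carry over as well whenever \eqref{cond} holds, e.g., for Beta factors and $\rho(n)\sim(\ln n)^{-a}$, $0<a<1$.

If $S$ takes only the values 0 and 1, then $M_n^*$ is essentially the maximum of a partial sample which contains a fixed proportion of the data. The comparison of such a maximum with $M_n$ goes back to Mittal (1978), and under \eqref{berman} this case of \eqref{loss} follows from Mladenovi\'c and Piterbarg (2006). These works restrict the dependence. We do not know of an earlier form of Theorem \ref{T1}, even for partial samples.

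When $M_n$ is smaller than in the independent case, the bound on the loss shrinks almost in proportion.

\begin{theo}\label{T4}
Let $\ve\in(0,1]$, let $\mu_n\in(0,c_n]$, $n\ge3$ satisfy $\mu_n\to\infty$, and set
\[
q_n=\frac{\mu_n}{c_n}\Bigl(1+\ve\Bigl(1-\frac{\mu_n}{c_n}\Bigr)\Bigr)\le1 .
\]
There are constants $\delta_n\to0$, depending only on $\ve$, the sequence $\mu_n$ and the law of $S$, such that
\[
\PP(M_n^*<M_n-q_nt)\le L_n(t)+\delta_n,\qquad t\ge0
\]
for every $n\ge3$ and every ssGs with $\min(\E M_n,c_n)\le\mu_n$.
\end{theo}

Theorem \ref{T1} is the case $\mu_n=c_n$. We also obtain a bound on the relative loss. Its assumption $\E M_n\to\infty$ holds, for example, for every ergodic ssGs.

\begin{korr}\label{C1}
If $p=0$ and $X_n,n\ge1$ is a ssGs with $\E M_n\to\infty$, then for every $\ve>0$
\[
\lim_{n\to\infty}\PP\Bigl(\frac{M_n^*}{M_n}\ge1-(1+\ve)\frac{h_n}{2\ln n}\Bigr)=1 .
\]
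\end{korr}

\begin{remarks}
i) By \eqref{loss} for independent $X_n$, the factor $1+\ve$ in Corollary \ref{C1} cannot be replaced by a constant smaller than 1.\\
ii) Theorem \ref{T1} needs both stationarity and joint normality. Let $S$ be uniform on $(0,1)$, so that $L_n(1)\to0$. Take $X_1=Z$ and $X_2=\dots=X_n=Z'$ with $Z,Z'$ independent $N(0,1)$ variables. On the event $\{Z>2,\,Z'<1,\,S_1<1/2\}$, whose probability does not depend on $n$, we have $M_n-M_n^*>1$. Repeating this vector periodically, with a uniform random shift, gives for each $n$ a stationary non-Gaussian sequence with $N(0,1)$ margins and the same law of the loss.\\
iii) The proof of Theorem \ref{T4} rests on the inequality of Ehrhard (1983), which we apply to the amount by which a given observation falls short of the maximum of the others. For earlier uses of this inequality for convex functions of Gaussian vectors see Kwapie\'n (1994) and Paouris and Valettas (2018).
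\end{remarks}

\section{Proofs of the Main Results}

We write $m_n=\E M_n$, $\oP=1-\Phi$, $\oG=1-G$, and mostly drop the index $n$ from $b_n,c_n,d_n,h_n$ and other sequences. The letter $C$ denotes absolute constants, $Z$ is a $N(0,1)$ variable, and $\hat M_n$ is the maximum of $n$ independent $N(0,1)$ variables, independent of $Z$. On $(0,\infty)$ the function $\oP(u)e^{u^2/2}$ decreases and $u\oP(u)e^{u^2/2}$ increases, so
\begin{equation}\label{mills}
e^{(u^2-v^2)/2}\le\frac{\oP(v)}{\oP(u)}\le\frac uv\,e^{(u^2-v^2)/2},\qquad 0\le v\le u,\ u>0 .
\end{equation}
Further $\E(Z-u)_+\le\oP(u)/u$ for $u>0$. Hence for every ssGs
\begin{equation}\label{union}
\E(M_n-c)_+\le1/c,\qquad 0\le m_n\le c+1/c .
\end{equation}

\begin{lem}\label{L1}
i) The sequence $h_n$ is positive and non-decreasing with limit $\ln(1/p)\le\infty$. Moreover $h_n=o(\ln n)$, $c_nd_n\sim h_n$, and $h_k\ge rh_n$ whenever $r\in(0,1)$ and $k\ge n^r$.\\
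ii) Let $\alpha_n\to\alpha\in\R$ and $\beta_n\to\beta\in\R$ with $e^\beta>pe^\alpha$, and let $v=v_n=c+o(c/h)$. Then $T'=X_1+\alpha_n/c$ and $T''=SX_1+d+\beta_n/c$ satisfy
\[
\frac{\PP(T'>v,\,T'>T'')}{\oP(v)}\to(1-p)e^\alpha,\qquad
\frac{\PP(\max(T',T'')>v)}{\oP(v)}\to(1-p)e^\alpha+e^\beta .
\]
\end{lem}

\pf{Lemma \ref{L1}}
i) The function $\Theta(y)=-\ln\E\exp(-y(S^{-2}-1)/2)$, $y>0$, is positive, non-decreasing and concave, and it tends to $\ln(1/p)$. Since $S$ has upper endpoint 1, $\Theta(y)=o(y)$. As $\Theta(y)/y$ is non-increasing,
\begin{equation}\label{theta}
|\Theta(y')-\Theta(y)|\le\Theta(y)\,|y'/y-1|,\qquad y,y'>0 .
\end{equation}
Because $h_n=\Theta(2\ln n)$, only $cd\sim h$ remains to be shown. By \eqref{mills}, the ratio $\oP(u/S)/\oP(u)$ lies between $S\exp(-u^2(S^{-2}-1)/2)$ and $\exp(-u^2(S^{-2}-1)/2)$. For fixed $s<1$ the event $\{S\le s\}$ contributes $o(e^{-\Theta(u^2)})$ to the expectation of either bound. Therefore
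\[
\oG(u)\sim\oP(u)e^{-\Theta(u^2)},\qquad u\to\infty .
\]
From $\oG(b)=\oP(c)=1/n$ we get $b\sim c$, and then $(c^2-b^2)/2=\Theta(b^2)+o(1)$. By \eqref{theta} this gives $cd\sim h$.

ii) For $y=o(c/h)$, the same relations yield
\[
\ln\frac{\oG(b+y)}{\oP(c+y)}=\frac{c^2-b^2}2+dy-\Theta((b+y)^2)+o(1)=o(1).
\]
Since $1/c=o(c/h)$, it follows that $\PP(T''>v)\sim\oP(v-\beta_n/c)\sim e^\beta\oP(v)$. Also $\PP(T'>v)\sim e^\alpha\oP(v)$. Given $T'>v$, the law of $S$ is unchanged and $X_1/c\to1$ in probability. On $\{S=1\}$ we have $T''\ge T'$ for large $n$, because $cd+\beta_n-\alpha_n$ has a positive, possibly infinite, limit. On $\{S<1\}$ we have $T''\le v$ outside an event of conditional probability $o(1)$, because $d=o(c)$. Both limits follow. \QED

In what follows $\psi(v)=v-v^2/2$.

\begin{lem}\label{L2}
Let $\xi$ be a convex Lipschitz function of a Gaussian vector.\\
i) If $z,\lambda>0$, $\PP(\xi\le0)\le\oP(z)$ and $\E\xi\le\lambda$, then
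\[
\PP(\xi\le v\lambda)\ge\PP(\xi\le0)\exp(z^2\psi(v)),\qquad v\in[0,1].
\]
ii) For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, such that
\[
\E|\xi-\E\xi|\le\eta|\E\xi|+C_\eta\E\xi_+ .
\]
\end{lem}

\pf{Lemma \ref{L2}}
Ehrhard (1983) proved that for a standard Gaussian measure $\Gamma$, non-empty closed convex sets $A,B$ and $v\in(0,1)$
\[
\Phi^{-1}(\Gamma(vA+(1-v)B))\ge v\Phi^{-1}(\Gamma(A))+(1-v)\Phi^{-1}(\Gamma(B)).
\]
Thus $\Phi^{-1}(\PP(\xi\le u))$ is concave in $u$. Consequently $g(y)=\inf\{u:\PP(\xi\le u)\ge\Phi(y)\}$ is convex and non-decreasing, and $\xi$ has the law of $g(Z)$. By Jensen's inequality $g(0)\le\E\xi$.

i) We may assume that $\PP(\xi\le0)=\oP(y)$ with $z\le y<\infty$. Then $g(-y)\le0$ and $g(0)\le\lambda$, so $g(-(1-v)y)\le v\lambda$. By \eqref{mills}
\[
\PP(\xi\le v\lambda)\ge\oP((1-v)y)\ge\oP(y)\exp(y^2\psi(v)).
\]

ii) Fix $R\ge1$ and note that $g(R)\le\E\xi_+/\oP(R)$. For $y\le R$ convexity gives $|g(y)-g(0)|\le|y|(g(R)-g(0))/R$. For $y>R$ we have $|g(y)-g(0)|\le g(y)_++|g(0)|$. Hence $a=\E|\xi-g(0)|$ satisfies
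\[
a\le\bigl(1/R+\oP(R)\bigr)|g(0)|+\bigl(1+1/\oP(R)\bigr)\E\xi_+ .
\]
Since $|g(0)|\le|\E\xi|+a$ and $\E|\xi-\E\xi|\le2a$, it suffices to take $R$ large. \QED

To use Lemma \ref{L2} i) we need each index to have a probability not much above $1/n$ of carrying the maximum. For a stationary sequence this can fail near 1 and $n$; see Samorodnitsky and Shen (2013) for bounds on the law of this location. The next lemma removes the difficulty by a small perturbation.

Let $\zeta^{(\ell)}_i=W(i/\ell+1)-W(i/\ell)$, where $W$ is a Brownian motion and $\ell\ge1$ is an integer. This is a ssGs with correlation function $(1-n/\ell)_+$ and non-singular covariance matrices. The supremum of $|W(t+1)-W(t)|$ over a unit interval has a sub-Gaussian tail, so
\begin{equation}\label{zeta}
\E\max_{i\le n}|\zeta_i^{(\ell)}|\le C\sqrt{\ln(2n/\ell)},\qquad n\ge\ell .
\end{equation}

\begin{lem}\label{L3}
Let $\eta\in(0,1/2)$ and $n\ge n_0(\eta)$. Given a ssGs, set
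\[
D=1+c|c-m_n|,\qquad\tau=\eta/D,\qquad k=\lceil\tau^4n\rceil,\qquad Y_i=X_i+\frac{\tau^2}c\,\zeta_i^{(2k)},
\]
with $\zeta^{(2k)}$ independent of all other variables. Let $J$ be the almost surely unique index at which $\max_{i\le n}Y_i$ is attained, and let $I=\{k+1,\dots,n-k\}$. Then
\begin{equation}\label{deloc}
\E\max_{i\le n}|Y_i-X_i|\le\frac{C\eta}{cD},\qquad\max_{i\in I}\PP(J=i)\le\frac1k,\qquad\PP(J\notin I)\le C\eta .
\end{equation}
\end{lem}

\pf{Lemma \ref{L3}}
By \eqref{union} we have $D\le2+c^2$. So we can choose $n_0(\eta)$ such that $3\le k\le2\tau^4n\le n/8$ for every ssGs. The first bound follows from \eqref{zeta}. The events $\{Y_i>Y_j\text{ for }0<|j-i|\le k\}$, $i\in I$, have equal probabilities, and any $k$ consecutive ones are disjoint. This gives the second bound.

For the third, let $l=\lceil n/2\rceil$. As $M_n$ is the maximum of two variables distributed like $M_l$, Lemma \ref{L2} ii) for $M_l-c$ and \eqref{union} give
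\[
m_n-m_l\le2\E(M_l-m_l)_+=\E|M_l-m_l|\le\tfrac12|m_n-c|+\tfrac12(m_n-m_l)+C/c .
\]
Hence $m_n-m_l\le CD/c$. By the first bound, $\nu_j=\E\max_{i\le j}Y_i$ also satisfies $\nu_n-\nu_l\le CD/c$. By stationarity $\nu_{j+1}-\nu_j=\E(Y_1-\max_{2\le i\le j+1}Y_i)_+$, which is non-increasing in $j$. Therefore
\[
\nu_n-\nu_{n-2k}\le\frac{2k}{n-l}(\nu_n-\nu_l)\le\frac{C\tau^4D}c .
\]
Let $A=\{y\in\R^n:\max_{i\le n}y_i-\max_{2k<i\le n}y_i\ge\tau^2/(2c)\}$ and $Y=(Y_1,\dots,Y_n)$. By Markov's inequality $\PP(Y\in A)\le C\tau^2D\le C\eta^2$.

The vector $\phi$ with $\phi_i=\E(\zeta_1^{(2k)}\zeta_i^{(2k)})$ has $\phi_i\ge1/2$ for $i\le k$ and $\phi_i=0$ for $i>2k$. So $J\le k$ implies $Y+\tau^2\phi/c\in A$. By the Cameron--Martin formula and the Cauchy--Schwarz inequality
\[
\PP(J\le k)\le\E\bigl(\exp(\zeta_1^{(2k)}-1/2)\,\I(Y\in A)\bigr)\le\sqrt{e\,\PP(Y\in A)}\le C\eta .
\]
Time reversal gives the same bound for $\PP(J>n-k)$. \QED

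\pf{Theorems \ref{T1} and \ref{T4}}
It is enough to prove Theorem \ref{T4}. Take for each $n$ an admissible ssGs and a number $t=t_n\ge0$. We have to show that
\[
\limsup_{n\to\infty}\bigl(\PP(M_n-M_n^*>qt)-L_n(t)\bigr)\le0,
\]
and we may pass to subsequences.

\emph{Step 1: reductions.} By Lemma \ref{L1} i) we may assume that $c(t-d)\to x\in[\ln p,\infty]$. The factor attached to the first largest observation equals 1 with probability $p$, so
\begin{equation}\label{trivial}
\PP(M_n^*<M_n)\le1-p .
\end{equation}
This settles the case $x=\ln p$. The case $x=\infty$ follows from the others by monotonicity in $t$. So let $\ln p<x<\infty$, and note that then $t=o(c)$.

As $q$ is non-decreasing in $\mu$, we may replace $\mu$ by $\min(\mu,\max(m_n,c/2))$. We may thus assume that one of the following holds for all $n$:
\[
\text{(A)}\quad\mu=\min(m_n,c)\ge c/2,\qquad\qquad\text{(B)}\quad m_n\le\mu\le c/2 .
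\]
Fix $\eta\in(0,1/2)$ with $x-2\sqrt\eta>\ln p$ and use the notation of Lemma \ref{L3}. Fix also a large constant $B$, and set
\[
s=t-\frac{2\sqrt\eta}c,\qquad q'=q\Bigl(1+\frac B{c^2}\Bigr),\qquad N=\max_{i\le n}Y_i,\qquad N^*=\max_{i\le n}S_iY_i .
\]
For large $n$ we have $0\le s=o(c)$ and $qt-q's\ge q\sqrt\eta/c$. Also $qD\ge1/2$, since $q\ge1/2$ in case (A), while $q\ge\mu/c$ and $D\ge c^2/2$ in case (B). By \eqref{deloc} and Markov's inequality
\begin{equation}\label{step1}
\PP(M_n-M_n^*>qt)\le\PP(N-N^*>q's)+C\sqrt\eta .
\end{equation}

\emph{Step 2: from factors to shifts.} Write $\mathbf S=(S_1,\dots,S_n)$ and define
\[
V_i=\Bigl(c-\frac{c-s}{S_i}\Bigr)_+\in[0,s],\qquad H=\max_{i\le n}(Y_i+q'V_i),\qquad\xi_i=\max_{j\le n,\,j\ne i}(Y_j+q'V_j)-Y_i .
\]
On the event $\mathcal E=\{N-N^*>q's,\ N\le q'c\}$, every $j$ with $S_j\ge1-s/c$ satisfies
\[
Y_j+q'V_j<\frac{N-q's}{S_j}+q'c-\frac{q'(c-s)}{S_j}=N+(N-q'c)\Bigl(\frac1{S_j}-1\Bigr)\le N .
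\]
In particular $J$ is not such an index. All other $j$ have $V_j=0$. Hence
\begin{equation}\label{incl}
\mathcal E\cap\{J=i\}\subset\{S_i<1,\ \xi_i\le0,\ H=N\} .
\end{equation}

\emph{Step 3: the main estimate.} Define $z\in(0,c]$ by $\oP(z)=1/k$, and put $\chi=z^2/c^2$ and $\lambda=\chi^2q'c$. By \eqref{mills}
\begin{equation}\label{chi}
0\le1-\chi\le\frac{8\ln(D/\eta)}{c^2}\to0 .
\end{equation}
The function $\pi_i(v)=\PP(\xi_i\le v\mid\mathbf S)$ and the event $\mathcal G_i=\{\E(\xi_i\mid\mathbf S)\le\lambda\}$ depend only on $S_j$, $j\ne i$. For $i\in I$ we have $\pi_i(0)\le\PP(J=i)\le\oP(z)$, because the $V_j$ are non-negative. Given $\mathbf S$, the variable $\xi_i$ is a convex Lipschitz function of $Y$. So for large $n$ and $i\in I$, Lemma \ref{L2} i) gives on $\mathcal G_i$
\[
\pi_i(q'V_i)\ge\pi_i(0)\exp\Bigl(\chi c^2\psi\Bigl(\frac{V_i}{\chi^2c}\Bigr)\Bigr)\ge\pi_i(0)\exp\bigl(c^2\psi(V_i/c)\bigr).
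\]
The last inequality holds since $\psi(v)/\sqrt v$ increases on $(0,2/3]$ and $V_i\le s=o(c)$.

Almost surely exactly one index attains $H$, so $\sum_{i\le n}\pi_i(q'V_i)=1$. Taking expectations and using the independence of the factors, we obtain
\[
Q_n\sum_{i\in I}\E\bigl(\pi_i(0)\I(\mathcal G_i)\bigr)\le1,\qquad\text{where }Q_n=\E\exp\bigl(c^2\psi(V_1/c)\bigr).
\]
By \eqref{mills} and Lemma \ref{L1} ii)
\begin{equation}\label{Qn}
Q_n\sim n\E\oP(c-V_1)=n\PP\bigl(\max(X_1,S_1X_1+s)>c\bigr)\to1-p+e^{x-2\sqrt\eta} .
\end{equation}
By \eqref{incl} we have $\PP(\mathcal E\cap\{J=i\}\cap\mathcal G_i)\le(1-p)\E(\pi_i(0)\I(\mathcal G_i))$. Further $\lambda\le q'c$ and $\E(\xi_i\mid\mathbf S)\le\bar H$, where $\bar H=\E(H\mid\mathbf S)$. Together with \eqref{deloc} this yields
\begin{equation}\label{step3}
\PP(N-N^*>q's)\le\frac{1-p}{Q_n}+C\eta+\PP(\mathcal B),\qquad\mathcal B=\{N>\lambda\}\cup\{H=N,\ \bar H>\lambda\}.
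\end{equation}

\emph{Step 4: the event $\mathcal B$.} Let $\nu=\E N$. By \eqref{deloc} and \eqref{union}, $|\nu-m_n|\le C/c$ and $\nu\le\mu+C/c$. On $\mathcal B$ we have $|N-\nu|+|H-\bar H|\ge\lambda-\nu$. So if $\lambda>\nu$, then
\begin{equation}\label{bad}
\PP(\mathcal B)\le\frac{\E|N-\nu|+\E|H-\bar H|}{\lambda-\nu}.
\end{equation}
In case (B) we have $\lambda\ge\chi^2(1+\ve/2)\mu$, so $\lambda-\nu\to\infty$. The numerator is bounded by the Gaussian Poincar\'e inequality, applied to $N$ and, given $\mathbf S$, to $H$. Hence $\PP(\mathcal B)\to0$.

In case (A) we have $c(c-\mu)\ge D-2$ and $q'c\ge\mu+\ve(c-\mu)/2+B/(2c)$. For large $n$ also $q'\le2$, so \eqref{chi} gives
\[
c(\lambda-\nu)\ge\frac{\ve D+B}2-32\ln(D/\eta)-C\ge\frac{\ve D+B}4,
\]
provided that $B$ exceeds a constant depending only on $\ve$ and $\eta$. Next, $q'V_i\le V_i+1/c$ for large $n$. By \eqref{deloc} and \eqref{Qn}, for large $n$
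\[
\E(N-c)_+\le\E(H-c)_+\le\frac{n\E\oP(c-V_1)}{c-s}+\frac Cc\le\frac Kc
\]
with $K$ depending only on $x$. Since $\nu\le\bar H\le c+\E((H-c)_+\mid\mathbf S)$, both $|\nu-c|$ and $\E|\bar H-c|$ are at most $(D+C+K)/c$. Now apply Lemma \ref{L2} ii), with $\ve\eta$ in place of $\eta$, to $N-c$ and, given $\mathbf S$, to $H-c$. It shows that the numerator in \eqref{bad} is at most $(2\ve\eta D+K')/c$, with $K'$ depending only on $\ve,\eta,x$. Thus $\PP(\mathcal B)\le8\eta+4K'/B$ for large $n$.

In both cases \eqref{step1}, \eqref{Qn} and \eqref{step3} give
\[
\limsup_{n\to\infty}\PP(M_n-M_n^*>qt)\le\frac{1-p}{1-p+e^{x-2\sqrt\eta}}+C\sqrt\eta+\frac{4K'}B .
\]
Let $B\to\infty$ and then $\eta\to0$. The right-hand side tends to $(1-p)/(1-p+e^x)=\lim_nL_n(t)$. \QED

\pf{Corollary \ref{C1}}
For $\ve\in(0,1]$ apply Theorem \ref{T4} with $\mu_n=\min(m_n,c)$ and $t=(1+\ve)d$. As $cd\to\infty$, we have $L_n(t)\to0$. So $M_n-M_n^*\le(1+\ve)^2m_nd/c$ with probability tending to 1. Moreover $d/c\sim h/(2\ln n)$, and $M_n/m_n\to1$ in probability because $M_n$ has variance at most 1. Since $\ve$ is arbitrary, this proves the corollary. \QED

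Theorem \ref{T2} will follow from the next lemma. It says that the larger of two shifted maxima is asymptotically independent of which of the two it is.

\begin{lem}\label{L4}
Assume \eqref{cond}, fix $\alpha,\beta\in\R$ with $e^\beta>pe^\alpha$, and set
\[
H=\max\bigl(M_n+\alpha/c,\ M_n^*+d+\beta/c\bigr),\qquad\mathcal A=\{M_n+\alpha/c>M_n^*+d+\beta/c\}.
\]
Then, with $w=(1-p)e^\alpha/((1-p)e^\alpha+e^\beta)$,
\[
\lim_{n\to\infty}\sup_{u\in\R}\bigl|\PP(\mathcal A\cap\{H>u\})-w\,\PP(H>u)\bigr|=0 .
\]
Moreover $\PP(M_n\ge0)\to1$.
\end{lem}

\pf{Lemma \ref{L4}}
Condition \eqref{cond} implies $\rho(n)\to0$, and hence $\sigma=\sup_{k\ge1}|\rho(k)|<1$. Fix $0<r<(1-\sigma)/(1+\sigma)$. Then
\begin{equation}\label{near}
n^{1+r}\exp\bigl(-v^2/(1+\sigma)\bigr)\to0\qquad\text{whenever }v\sim c .
\end{equation}
By Lemma \ref{L1} i), $\varrho=\sup_{k>n^r}|\rho(k)|$ satisfies $\varrho h\to0$. Choose $\omega=\omega_n>0$ with $\varrho c+1/c=o(\omega)$ and $\omega=o(c/h)$.

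We use the Normal Comparison Lemma (Leadbetter et al.\ (1983), Theorem 4.2.1) in the following form. If $X$ and $X'$ are Gaussian vectors with $N(0,1)$ components whose correlations $\rho_{ij},\rho'_{ij}$, $i\ne j$, are at most $\sigma$ in modulus, then
\[
\PP(\max_iX_i\le v)-\PP(\max_iX_i'\le v)\le\frac{e^{-v^2/(1+\sigma)}}{2\pi\sqrt{1-\sigma^2}}\sum_{i<j}(\rho_{ij}-\rho_{ij}')_+ .
\]
With $\rho_{ij}'=\varrho$, this and \eqref{near} give
\[
\PP(M_n\le c-\omega/2)\le\PP\bigl(\sqrt{1-\varrho}\,\hat M_n+\sqrt\varrho\,Z\le c-\omega/2\bigr)+o(1)\to0,
\]
because $c(\hat M_n-c)$ is tight and $\sqrt\varrho\le\varrho c+1/c$. This proves the last assertion. It also shows that $\PP(H\le c-\omega)\to0$, so we need only consider $u=u_n\ge c-\omega$.

Let $T_i'=X_i+\alpha/c$, $T_i''=S_iX_i+d+\beta/c$ and $T_i=\max(T_i',T_i'')$, so that $H=\max_{i\le n}T_i$. For fixed $i$, the family $X_j-\rho(|i-j|)X_i$, $j\le n$, is independent of $X_i$. Hence
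\[
\max\Bigl(u,\max_{j\le n,\ |j-i|>n^r}T_j\Bigr)=f_i(X_i),
\]
where $f_i$ is a random function, independent of $(X_i,S_i)$, with Lipschitz constant at most $\varrho$. Take $n$ so large that $\varrho<1/2$, and let $R_i\ge u$ be the fixed point of $f_i$.

Put $d'=d+(|\alpha|+|\beta|)/c=O(h/c)$. If $T_i\ge c/2$ and $n$ is large, then $X_i>0$ and $|T_i-X_i|\le d'$. In that case $|f_i(X_i)-R_i|\le\varrho|T_i-R_i|+\varrho d'$. With $\iota=2\varrho d'+c^{-2}=o(1/c)$ we therefore have
\begin{equation}\label{sandwich}
\{T_i>R_i+\iota\}\subset\{T_i>f_i(X_i)\}\subset\{T_i\ge f_i(X_i)\}\subset\{T_i>R_i-\iota\}.
\end{equation}
Condition on $R_i$ and apply Lemma \ref{L1} ii). Uniformly for $c-\omega\le R_i\le c+\omega$, the two outer events in \eqref{sandwich} have conditional probability $((1-p)e^\alpha+e^\beta+o(1))\oP(R_i)$. Their intersections with $\{T_i'>T_i''\}$ have conditional probability $((1-p)e^\alpha+o(1))\oP(R_i)$. For $R_i>c+\omega$ all these probabilities, and also $\oP(R_i)$, are $o(1/n)$ uniformly, since $c\omega\to\infty$.

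Let $\Pi$ be the number of pairs $(i,j)$ with $0<|i-j|\le n^r$ and $\min(T_i,T_j)>u$. Each such pair has $X_i+X_j>2(c-\omega-d')$, so $\E\Pi\to0$ by \eqref{near}. An index $i$ with $T_i>f_i(X_i)$ which belongs to no such pair is the unique index attaining $H$. Conversely, if $H>u$, then every index attaining $H$ has $T_i\ge f_i(X_i)$. Thus
\[
\sum_{i\le n}\I(T_i>f_i(X_i))-\Pi\le\I(H>u)\le\sum_{i\le n}\I(T_i\ge f_i(X_i)).
\]
The same inequalities hold if the middle event is intersected with $\mathcal A$ and the $i$th event in each sum with $\{T_i'>T_i''\}$. With $\Sigma_n=\sum_{i\le n}\E\oP(R_i)$ we conclude that
\begin{align*}
\PP(H>u)&=\bigl((1-p)e^\alpha+e^\beta+o(1)\bigr)\Sigma_n+o(1),\\
\PP(\mathcal A\cap\{H>u\})&=\bigl((1-p)e^\alpha+o(1)\bigr)\Sigma_n+o(1).
\end{align*}
The first relation shows that $\Sigma_n$ is bounded, and comparing the two proves the lemma. \QED

\pf{Theorem \ref{T2}}
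Lemma \ref{L4} implies $\PP(\mathcal A)\to w$. With $\alpha=0$ and $\beta=x>\ln p$ this reads
\[
\PP(M_n-M_n^*>d+x/c)\to\frac{1-p}{1-p+e^x}.
\]
The limit is continuous in $x$, and it tends to $1-p$ as $x\downarrow\ln p$ and to 0 as $x\to\infty$. Since $L_n(0)\to1-p$, monotonicity and \eqref{trivial} give \eqref{loss}.

For \eqref{shift} we interpolate between the two maxima. For $\theta\in(0,1)$ let $H_\theta,\mathcal A_\theta$ be as in Lemma \ref{L4} with
\[
\alpha=\ln\theta,\qquad\beta=\ln(1-(1-p)\theta),\qquad\text{so that }w=(1-p)\theta .
\]
Fix $\eta>0$ and put $g_y(v)=\min(1,(cv-y)_+/\eta)$ for $y\in\R$. The map $\theta\mapsto g_y(H_\theta)$ is locally Lipschitz. Except at finitely many $\theta$, its derivative equals
\[
\frac{1-p}{\eta\,w(1-w)}\,\bigl(\I(\mathcal A_\theta)-w\bigr)\,\I(y<cH_\theta\le y+\eta).
\]
By Lemma \ref{L4} the expectation of this expression tends to 0 uniformly in $y$. So Fubini's theorem and dominated convergence give, for $0<\theta_0<\theta_1<1$,
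\begin{equation}\label{interp}
\sup_y\bigl|\E g_y(H_{\theta_1})-\E g_y(H_{\theta_0})\bigr|\to0 .
\end{equation}
Outside $\mathcal A_\theta$ we have $H_\theta=M_n^*+d+\beta/c$. Hence
\[
\limsup_{n\to\infty}\sup_y|\E g_y(H_\theta)-\E g_y(M_n^*+d)|\le w+|\beta|/\eta,
\]
which tends to 0 as $\theta\downarrow0$. In the same way, $\limsup_n\sup_y|\E g_y(H_\theta)-\E g_y(M_n)|$ is at most $1-w+|\alpha|/\eta$, which tends to 0 as $\theta\uparrow1$ if $p=0$. If $p>0$, we use instead that $\alpha\le c(H_\theta-M_n)\le\max(\alpha,cd+\beta)$ on $\{M_n\ge0\}$. This gives the bound $(|\alpha|+\beta-\ln p)/\eta$, which also tends to 0 as $\theta\uparrow1$. So \eqref{interp} implies
\[
\sup_y|\E g_y(M_n^*+d)-\E g_y(M_n)|\to0 .
\]
By Theorem 3 of Chernozhukov et al.\ (2015), the maximum $M$ of any Gaussian vector with $N(0,1)$ components satisfies $\sup_v\PP(|M-v|\le a)\le4a(\E M+1)$ for $a>0$. Thus $\sup_y\PP(|cM_n-y|\le\eta)\le5\eta$ for large $n$. Since $g_y(v)\le\I(cv>y)\le g_{y-\eta}(v)$, the upper limit of the supremum in \eqref{shift} is at most $5\eta$. Now let $\eta\to0$. \QED

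\pf{Theorem \ref{T3}}
Suppose that for some $\vartheta>0$ and all $n$ in an infinite set $\mathcal N$
\begin{equation}\label{deficit}
m_n\le c_n(1-\vartheta/h_n).
\end{equation}
We may decrease $\vartheta$ so that $\vartheta\le h_2/2$. Theorem \ref{T4} with $\ve=1/2$ and $\mu_n=c_n(1-\vartheta/h_n)$ then applies along $\mathcal N$, with $q\le1-\vartheta/(2h)$. Let $t=d+x/c$, where $x\in\R$ is arbitrary if $p=0$, and $x=0$ if $p>0$. Then $ct\sim h$, so $0\le qt\le t-\vartheta/(3c)$ for large $n$. Consequently
\begin{equation}\label{gain}
\limsup_{n\to\infty,\ n\in\mathcal N}\PP\bigl(c(M_n-M_n^*-d)>x-\vartheta/3\bigr)\le\frac{1-p}{1-p+e^x}.
\end{equation}
Taking $x=0$, we see that \eqref{deficit} excludes \eqref{loss}.

i) Sufficiency is part of Theorem \ref{T2}. If $\rho$ is non-increasing, then it is non-negative, as otherwise long partial sums would have negative variance. By the Sudakov--Fernique inequality and \eqref{union}
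\[
m_n\le\sqrt{1-\rho(n)}\,\E\hat M_n\le c(1-\rho(n)/2)+1/c .
\]
Since $h=o(c^2)$, failure of \eqref{cond} implies \eqref{deficit} for some $\vartheta$ and $\mathcal N$. Hence \eqref{loss} fails.

ii) Now $h_n\to\infty$ and $h_n=o(\ln n)$. So we can choose integers $1=\ell_0<\ell_1<\cdots$ recursively such that the numbers $\ve_j=\kappa/h_{\ell_j}$, $j\ge1$, satisfy
\[
\ve_1\le\tfrac14,\qquad\ve_{j+1}\le\tfrac12\min(\ve_j,1/\ell_j),\qquad\ve_j\ln\ell_j\ge j\ln(2\ell_{j-1}).
\]
Then $\sum_{i>j}\ve_i\le\min(\ve_j,1/\ell_j)$ for $j\ge1$. With $\ve_0=1-\sum_{j\ge1}\ve_j$ and independent sequences $\zeta^{(\ell_j)}$, define
\[
X_n=\sum_{j\ge0}\sqrt{\ve_j}\,\zeta_n^{(\ell_j)},\qquad\text{so that }\rho(n)=\sum_{j\ge0}\ve_j(1-n/\ell_j)_+ .
\]
This $\rho$ is non-increasing and convex. For $\ell_{j-1}\le n<\ell_j$ we have $\rho(n)h_n\le(\ve_j+1/\ell_j)h_{\ell_j}=\kappa+o(1)$ as $j\to\infty$.

Let $j$ be large, $\ell=\ell_j$ and $K=\lfloor a\ve_j\ln\ell\rfloor$, where $a>0$ is a small absolute constant. Note that $K\to\infty$ as $j\to\infty$. For $\ell\le n\le3^K\ell$ we have $c_n\sim c_\ell$. Splitting off the $j$th summand and using \eqref{union} and \eqref{zeta}, we obtain for these $n$
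\begin{equation}\label{up}
m_n\le\sqrt{1-\ve_j}\,(c_n+1/c_n)+C\sqrt{\ve_jK}\le c_n(1-\ve_j/4)\le c_n\Bigl(1-\frac\kappa{4h_n}\Bigr).
\end{equation}
So \eqref{deficit} holds for all these $n$, and \eqref{loss} fails.

To disprove \eqref{shift}, we find among these $n$ a subsequence along which $c_n(M_n-m_n)$ is bounded in $L^1$. We use the argument of Dekking and Host (1991), in the subsequence form of Bolthausen et al.\ (2011). At the multiples of $\ell_{j-1}$, the summands with index below $j$ add up to independent variables with a common variance of at least $1-2\ve_j$. With $l=\lfloor\ell/\ell_{j-1}\rfloor$, Jensen's inequality therefore gives $m_\ell\ge\sqrt{1-2\ve_j}\,\E\hat M_l$. Here $\E\hat M_l=c_l+O(1/c_l)$, and $c_\ell^2-c_l^2\le2\ln(2\ell_{j-1})$ by \eqref{mills}. Hence $m_\ell\ge c_\ell-C\ve_jc_\ell$. On the other hand, $m_{3^K\ell}\le c_{3^K\ell}\le c_\ell+CK/c_\ell$ by \eqref{up} and \eqref{mills}. So there is $n=n_j\in\{\ell,3\ell,\dots,3^{K-1}\ell\}$ with
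\[
m_{3n}-m_n\le C\ve_jc_\ell/K=O(1/c_n).
\]
Deleting the summands with index above $j$ changes the maximum over any subset of $\{1,\dots,3n\}$ by $O(\sqrt{(\ln n)/\ell}\,)=o(1/c_n)$ in $L^1$. After the deletion, the maxima $M'$ over $\{1,\dots,n\}$ and $M''$ over $\{2n+1,\dots,3n\}$ are independent and identically distributed. Thus
\[
\E|M'-\E M'|\le\E|M'-M''|=2\bigl(\E\max(M',M'')-\E M'\bigr)\le2(m_{3n}-m_n)+o(1/c_n).
\]
So $U_n=c_n(M_n-m_n)$ is bounded in $L^1$ along $\mathcal N=\{n_j\}$.

Assume that \eqref{shift} holds, and let $U_n^*=c_n(M_n^*+d_n-m_n)$. Along a subsequence of $\mathcal N$, the pair $(U_n,U_n^*)$ then converges in law to a pair $(U,U^*)$ with equal margins. These are integrable by Fatou's lemma, so $\E(U-U^*)=0$. But \eqref{gain} gives $\PP(U-U^*+\vartheta/3>x)\le1/(1+e^x)$ for all $x\in\R$. As the logistic law has mean zero, $\E(U-U^*)\le-\vartheta/3$. This contradiction shows that \eqref{shift} fails. \QED

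\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Berman, S.M. (1964). Limit theorems for the maximum term in stationary sequences. \emph{Ann. Math. Statist.} 35, 502--516.

Bolthausen, E., Deuschel, J.-D., Zeitouni, O. (2011). Recursions and tightness for the maximum of the discrete, two dimensional Gaussian free field. \emph{Electron. Commun. Probab.} 16, 114--119.

Chernozhukov, V., Chetverikov, D., Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162, 47--70.

Dekking, F.M., Host, B. (1991). Limit distributions for minimal displacement of branching random walks. \emph{Probab. Theory Related Fields} 90, 403--426.

Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 281--301.

Hashorva, E., Peng, Z., Weng, Z. (2013). Limit properties of exceedances point processes of scaled stationary Gaussian sequences. arXiv:1310.5260.

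Hashorva, E., Weng, Z. (2013a). Limit laws for maxima of contracted stationary Gaussian sequences. arXiv:1312.2151.

Hashorva, E., Weng, Z. (2013b). Berman's inequality under random scaling. arXiv:1309.6136.

H\"usler, J. (1983). Asymptotic approximation of crossing probabilities of random sequences. \emph{Z. Wahrsch. Verw. Gebiete} 63, 257--270.

Kwapie\'n, S. (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. In \emph{Probability in Banach Spaces 9}, Birkh\"auser, 271--272.

Leadbetter, M.R., Lindgren, G., Rootz\'en, H. (1983). \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer.

Li, J., Muirhead, S. (2026). The maximum of a strongly correlated Gaussian process. arXiv:2605.20700.

Mittal, Y. (1978). Maxima of partial samples in Gaussian sequences. \emph{Ann. Probab.} 6, 421--432.

Mittal, Y., Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 3, 1--18.

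Mladenovi\'c, P., Piterbarg, V. (2006). On asymptotic distribution of maxima of complete and incomplete samples from stationary sequences. \emph{Stochastic Process. Appl.} 116, 1977--1991.

Paouris, G., Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. \emph{Ann. Probab.} 46, 1441--1454.

Samorodnitsky, G., Shen, Y. (2013). Is the location of the supremum of a stationary process nearly uniformly distributed? \emph{Ann. Probab.} 41, 3494--3517.

\endgroup
\end{document}
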